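# Order statistics, quantiles and extremiles of convex production technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one input, the expected minimum cost among $m$ firms is a weighted average of quantiles. Extremile frontiers use this fact to replace $m$ by a real number. With several inputs and outputs and a convex technology, the minimum becomes the linear program of data envelopment analysis (DEA). We show that this program has order statistics. Any $n\ge d$ production plans in $\mathbb R^d$ determine a unique chain of nested, convex, free disposal technologies such that the DEA score, averaged over the subsamples of any size $m\ge d$, is an expected $d$th order statistic of the chain. Scores are directional distances in a fixed strictly positive direction. For every distribution with bounded support, we obtain a unique family of convex quantile technologies, and convex extremile frontiers of every real order $s>d-1$. The rank $d$ and the threshold $d-1$ are sharp. We prove a uniform finite-sample bound for the quantile estimators and, for $s>d-1/2$, a functional central limit theorem for the extremile estimators. No density or smoothness is assumed.

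*Key words*: convex technology, data envelopment analysis, extremile, L-statistic, multivariate quantile, order-$m$ frontier.

## 1 Introduction

A firm that turns inputs $x\in\mathbb R^p$ into outputs $y\in\mathbb R^q$ can be recorded as the plan $z=(x,-y)\in\mathbb R^d$, with $d=p+q$. Smaller is then better in every coordinate. By a *technology* we mean a nonempty closed convex set $\Psi\ne\mathbb R^d$ with the free disposal property $\Psi+\mathbb R^d_+=\Psi$. A plan is scored by the shortage function

$$S(z)=\min\{t\in\mathbb R:\ z+t\mathbf 1\in\Psi\},\qquad \mathbf 1=(1,\dots,1),$$

of Luenberger (1992), which is minus the directional distance of Chambers *et al.* (1998). Any other strictly positive direction reduces to $\mathbf 1$ by a change of units.

Shortage functions are exactly the finite functions that are convex, nonincreasing and satisfy $S(z+t\mathbf 1)=S(z)-t$. We call this class $\mathcal S$ and identify $S$ with the technology $\{S\le0\}$. Its members are 1-Lipschitz for the maximum norm, and the class is closed under averages and finite pointwise limits. A single plan $a$ generates $S_a(z)=\max_l(a_l-z_l)$.

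Given plans $Z_1,\dots,Z_n$ and a nonempty $A\subset[n]=\{1,\dots,n\}$, the DEA technology of the firms in $A$ is $\mathrm{conv}\{Z_i:i\in A\}+\mathbb R^d_+$. Its shortage function is

$$V_A(z)=\min_{\lambda\in\Delta_A}\ \max_{w\in\Delta}\ w\cdot\Big(\sum_i\lambda_iZ_i-z\Big), \tag{1}$$

where $\Delta_A$ is the set of probability vectors on $[n]$ supported in $A$, and $\Delta$ is the simplex of prices in $\mathbb R^d$. For independent copies $Z_i$ of a random plan $Z$, the convex frontier of order $m$ is $\varphi_m=\mathbb EV_{[m]}$. An input-oriented version is obtained by taking $d=p$ and giving $Z$ the law of $X$ given $Y\ge y$.

For $p=1$, the latter version is the expected minimum input of Cazals *et al.* (2002). If $F$ is the distribution function of $Z$, then

$$\varphi_m(z)=\int_0^1\{F^{-1}(\alpha)-z\}\,m(1-\alpha)^{m-1}d\alpha. \tag{2}$$

This formula links order-$m$ frontiers to the quantile frontiers of Aragon *et al.* (2005), and it makes their estimators linear in the order statistics. It also remains meaningful for real $m$, which gives the extremile frontiers of Daouia and Gijbels (2011); see also Daouia *et al.* (2019). Daouia and Gijbels (2011) end by asking for the extension to several inputs and outputs.

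Without convexity the extension is immediate. The free disposal hull score is the minimum of the scalars $V_{\{i\}}(z)$, so the reduction to one dimension used by Daouia and Simar (2007) and Simar and Vanhems (2012) applies. With convexity, up to $d$ firms combine to form the benchmark, and there is no scalar to rank. Daraio and Simar (2007) define convex radial frontiers of integer order and approximate them by simulation. Quantile frontiers have been made convex by applying DEA to them afterwards (Dai *et al.*, 2022).

Another route takes univariate extremiles of $w\cdot Z$ at each fixed price $w$. It leads to regions of Dyckerhoff and Mosler (2011), which are also the geometric extremile regions of Merlo *et al.* (2026). This route exchanges the expectation with the maximum over prices in (1), so at integer orders it does not give the expected DEA score.

We prove that (2) has an exact counterpart in every dimension. If $Z$ is bounded, there is a unique nested, left-continuous family of convex technologies $Q_\alpha$ such that

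$$\varphi_m(z)=\int_0^1Q_\alpha(z)\;d\binom md\alpha^{d-1}(1-\alpha)^{m-d}\,d\alpha\qquad\text{for all } m\ge d. \tag{3}$$

The weight is the density of the $d$th smallest of $m$ uniform variables. Formula (3) comes from a deterministic theorem: every data set has order statistics which are themselves convex technologies. They obey the classical subsampling identities and, after rescaling, they interlace when a firm is deleted.

Several ideas come from discrete geometry. Counting the bases of a linear program by their number of violated constraints goes back to Clarkson (1993) and Gärtner and Welzl (2001). Continuous forms of this count include the Beta law of Campi and Garatti (2008) and the formula of Wagner and Welzl (2001) for the probability that a random hull covers a point; see also Hayakawa *et al.* (2023). Our proof of nestedness follows a step in McMullen's (1970) proof of the upper bound theorem. For $d=2$, the convexity statement is related to the convex chains of Dey (1998). To our knowledge, the technologies constructed here and their statistical theory are new.

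Section 2 constructs the order statistics, quantiles and extremiles, and shows that the range of orders is sharp. Section 3 treats estimation. Section 4 gives explicit examples, and Section 5 concludes.

## 2 The extremile-based convex technology

Let $n\ge d$. For a real function $f$ on the nonempty subsets of $[n]$, define $\mathcal T_df,\dots,\mathcal T_nf$ by

$$\sum_{|A|=m}f(A)=\sum_{j=d}^n\binom{j-1}{d-1}\binom{n-j}{m-d}\,\mathcal T_jf,\qquad m=d,\dots,n. \tag{4}$$

This system is triangular: the equations $m=n,n-1,\dots,d$ successively determine $\mathcal T_df=f([n]),\mathcal T_{d+1}f,\dots,\mathcal T_nf$. The coefficient of $\mathcal T_jf$ counts the $m$-subsets of $[n]$ whose $d$th smallest element is $j$. Hence $\mathcal T_j$ is linear and $\mathcal T_j1=1$.

**Definition 1.** *The order statistics of $Z_1,\dots,Z_n$ are the functions*

$$T_{j:n}(z)=\mathcal T_j\big[A\mapsto V_A(z)\big],\qquad d\le j\le n.$$

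For $d=1$ we get $T_{j:n}(z)=Z_{(j)}-z$. In general, $T_{j:n}$ is a fixed linear combination of the $V_A$, so it is Lipschitz in $z$ and in the data. The coefficients have both signs, and the definition alone gives neither convexity nor any ordering. These properties rest on two lemmas.

**Lemma 1.** *Let $B\subset C\subset[n]$, with $|B|=b\le d$ and $|C|=n-r$, and let $f(A)=\mathbb 1(B\subset A\subset C)$. Then $\binom{j-1}{d-1}\mathcal T_jf=c_j(b,r)\ge0$, where*

$$c_j(d,r)=\mathbb 1(j=d+r),\qquad c_j(b,r)=\binom{j-r-b-1}{d-b-1}\mathbb 1(j\ge d+r)\quad\text{for } b<d.$$

*Proof.* The left side of (4) is $\binom{n-r-b}{m-b}$, which settles the case $b=d$. If $b<d$, classify the $(m-b)$-subsets of $[n-r-b]$ by the value $j-r-b$ of their $(d-b)$th smallest element. This gives $\sum_jc_j(b,r)\binom{n-j}{m-d}$. $\square$

We next let the evaluated plan move along a segment. For $z,u\in\mathbb R^d$ and $\sigma\in\mathbb R$, consider the game

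$$\Gamma_A=\min_{(\lambda,\tau)\in\Delta_A\times[0,1]}\ \max_{w\in\Delta}\Big\{w\cdot\Big(\sum_i\lambda_iZ_i-z-\tau u\Big)-\sigma\tau\Big\}.$$

**Lemma 2.** *Fix $z$ and $u$. For Lebesgue almost every $(Z_1,\dots,Z_n,\sigma)$, each of these games has a unique saddle point $(\lambda_A,\tau_A,w_A)$, and*

$$\mathcal T_j\big[A\mapsto h(\lambda_A,\tau_A,w_A)\big]\ge0$$

*for every $j$ and every nonnegative function $h$.*

*Proof.* Saddle points exist by the minimax theorem. The values $\Gamma_A$ are Lipschitz in $(Z_1,\dots,Z_n,\sigma)$, so by Rademacher's theorem they are all differentiable at almost every point. Take such a point, and let $(\lambda,\tau,w)$ be a saddle point for $A$.

Replace each $Z_i$ by $Z_i+t_i\mathbf 1$, and $\sigma$ by $\sigma+t_0$. Playing $(\lambda,\tau)$ shows that the change in $\Gamma_A$ is at most $\sum_i\lambda_it_i-\tau t_0$, for all real $t_0,\dots,t_n$. This linear form must therefore be the derivative, which determines $(\lambda,\tau)$. If instead every $Z_i$ is replaced by $Z_i+v$, playing $w$ shows that the change is at least $w\cdot v$. This determines $w$.

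Let $B$ be the support of $\lambda$, and put $C=\{i\in[n]:w\cdot Z_i\ge w\cdot\sum_k\lambda_kZ_k\}$. The points $Z_i$, $i\in B$, all minimize $w\cdot Z_i$ over $A$, so they lie in one hyperplane. If $|B|>d$, they are affinely dependent. Another weight vector then has the same barycentre, contrary to uniqueness. Thus $|B|\le d$.

The conditions that $w$ and $\tau$ be best responses do not involve $A$. The vector $\lambda$ is an admissible best response for a set $A'$ exactly when $B\subset A'\subset C$. The sets sharing this saddle point therefore form an interval of the kind in Lemma 1. It follows that $h(\lambda_A,\tau_A,w_A)$ is a nonnegative combination of indicators of such intervals. $\square$

**Theorem 1.** *Let $n\ge d$, and let $Z_1,\dots,Z_n\in\mathbb R^d$ be arbitrary.*

*(i) Each $T_{j:n}$ belongs to $\mathcal S$, and is nondecreasing in every coordinate of every $Z_i$.*

*(ii) The technologies are nested: $V_{[n]}=T_{d:n}\le T_{d+1:n}\le\dots\le T_{n:n}$.*

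*(iii) For $d\le k\le m\le n$, the average of $T_{k:m}$ over all subsamples of size $m$ is*

$$\binom nm^{-1}\sum_{j=k}^n\binom{j-1}{k-1}\binom{n-j}{m-k}T_{j:n}.$$

*(iv) Suppose $a\le Z_i$ for all $i$, and put $H_{j:n}=\binom{j-1}{d-1}(T_{j:n}-S_a)$. If $H_{j:n-1}$ is computed after deleting any one firm, then*

$$0\le H_{j:n}\le H_{j:n-1}\le H_{j+1:n},\qquad d\le j\le n-1.$$

*Proof. Monotonicity in the data.* Fix $z$ and apply Lemma 2 with $u=0$. For almost all data, each game (1) has a unique saddle point $(\lambda_A,w_A)$. Perturb $Z_i$ by $\varepsilon v$, and let $(\lambda',w')$ be a saddle point of the perturbed game. The change in $V_A(z)$ lies between $\varepsilon\lambda'_i\,w_A\cdot v$ and $\varepsilon\lambda_{A,i}\,w'\cdot v$. By compactness and uniqueness, $(\lambda',w')\to(\lambda_A,w_A)$ as $\varepsilon\to0$. So the gradient of $V_A(z)$ in $Z_i$ is $\lambda_{A,i}w_A$.

By Lemma 2, the Lipschitz function $T_{j:n}(z)$ of the data has a nonnegative gradient almost everywhere. It is therefore nondecreasing. Since it depends only on the differences $Z_i-z$, it is nonincreasing in $z$. The identity $T_{j:n}(z+t\mathbf 1)=T_{j:n}(z)-t$ follows from $\mathcal T_j1=1$.

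*Convexity.* Fix $z$ and $u$. The function $g_A(\tau)=V_A(z+\tau u)$ is convex and piecewise linear, and $\tau_A=\tau_A(\sigma)$ minimizes $g_A(\tau)-\sigma\tau$ on $[0,1]$. We have

$$g_A(0)+g_A(1)-2g_A(1/2)=\int_{\mathbb R}\min\{\tau_A(\sigma),1-\tau_A(\sigma)\}\,d\sigma.$$

Indeed, a kink at $\tau_0\in(0,1)$ where the slope jumps by $\kappa$ contributes $\kappa\min(\tau_0,1-\tau_0)$ to each side. For almost all data, Lemma 2 holds for almost every $\sigma$. Applying $\mathcal T_j$ under the integral gives

$$T_{j:n}(z)+T_{j:n}(z+u)\ge2T_{j:n}(z+u/2).$$

By continuity, this holds for all data. A continuous midpoint convex function is convex, so (i) is proved.

*Interlacing.* Let $n>d$, and let a superscript $(i)$ denote deletion of firm $i$. Write $W_m=\sum_{|A|=m}V_A$, with $W_n^{(i)}=0$.

First raise $Z_i$ to a point above all the plans. Then $V_A=V_{A\setminus\{i\}}$ whenever $|A|\ge2$. For $m>d$, Pascal's rule shows that the new value of $W_m$ is

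$$W^{(i)}_m+W^{(i)}_{m-1}=\sum_{j=d}^{n-1}\binom{j-1}{d-1}\binom{n-j}{m-d}T^{(i)}_{j:n-1}.$$

By (4), the order statistics of ranks $j\le n-1$ of the raised sample are the $T^{(i)}_{j:n-1}$. Monotonicity in the data gives

$$T_{j:n}\le T^{(i)}_{j:n-1}. \tag{5}$$

When $d\ge2$, the remaining equation $m=d$ identifies the last order statistic of the raised sample. This gives a bound that we use later:

$$T_{n:n}\le\binom{n-1}{d-1}^{-1}W^{(i)}_{d-1}. \tag{6}$$

Now lower $Z_i$ to $a$ instead. Then $V_A=S_a$ whenever $i\in A$, so that

$$\sum_{|A|=m}(V_A-S_a)=\sum_{j=d}^{n-1}\binom{n-(j+1)}{m-d}H^{(i)}_{j:n-1},\qquad m=d,\dots,n.$$

By (4), the lowered sample has $H_{j+1:n}=H^{(i)}_{j:n-1}$. Monotonicity gives the last inequality in (iv). The middle one is (5), and the first follows by lowering all the plans to $a$.

*Nestedness and subsampling.* We have $\sum_iW^{(i)}_m=(n-m)W_m$, and

$$(n-j)\tbinom{j-1}{d-1}\tbinom{n-1-j}{m-d}+(j-1)\tbinom{j-2}{d-1}\tbinom{n-j}{m-d}=(n-m)\tbinom{j-1}{d-1}\tbinom{n-j}{m-d}.$$

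Since the system (4) for sample size $n-1$ has a unique solution, these two identities imply

$$\sum_{i=1}^nT^{(i)}_{j:n-1}=(n-j)T_{j:n}+jT_{j+1:n}. \tag{7}$$

By (5), the left side is at least $nT_{j:n}$, which proves (ii).

By (7), the averages $t_{k,m}$ in (iii) satisfy $mt_{k,m-1}=(m-k)t_{k,m}+kt_{k+1,m}$. The expression claimed for them is $\mathbb ET_{J:n}$, where $J$ is the $k$th smallest element of a random $m$-subset of $[n]$. Deleting a random element of that subset shows that this expression satisfies the same recursion. The two agree for $m=n$, which proves (iii). $\square$

The proof also gives a formula with positive weights. Fix $z$, and take data for which Lemma 2 holds with $u=0$. Call $B$ a *basis* if $\lambda_B$ has support $B$. Let $r_B$ be the number of firms that are strictly more profitable, at prices $w_B$, than the members of $B$. The intervals in the proof of Lemma 2 are indexed by the bases, so

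$$T_{j:n}(z)=\binom{j-1}{d-1}^{-1}\sum_{B}c_j(|B|,r_B)\,V_B(z).$$

Thus $T_{j:n}(z)$ averages benchmarks formed by at most $d$ firms and outperformed by at most $j-d$ others. For fixed $d$, all ranks are computed in $O(n^{d+1})$ operations. Ties can be broken by a small random perturbation, since by (i) moving the data by at most $\varepsilon$ in each coordinate moves $T_{j:n}$ by at most $\varepsilon$.

We turn to the population. From now on the $Z_i$ are independent copies of a bounded vector $Z$. After a translation, we may suppose $Z\in[0,R]^d$. Theorem 1(i) then gives $S_0\le T_{j:n}\le S_0+R$. Let $\varphi$ be the shortage function of the full technology $\mathrm{conv}(\mathrm{supp}\,Z)+\mathbb R^d_+$, and let $U_{k:m}$ denote a uniform order statistic.

**Theorem 2.** *Suppose $Z$ is bounded. There is a unique family $(Q_\alpha)_{0<\alpha<1}$ in $\mathcal S$, nondecreasing and left-continuous in $\alpha$, for which (3) holds. More generally,*

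$$\mathbb E\,T_{k:m}(z)=\mathbb E\,Q_{U_{k:m}}(z),\qquad d\le k\le m. \tag{8}$$

*Moreover, $Q_\alpha\downarrow\varphi$ as $\alpha\downarrow0$. If $d\ge2$, then $Q_\alpha\le\varphi_{d-1}$ for every $\alpha$.*

*Proof.* As in Hoeffding (1953), we recover quantiles from expected order statistics. Put $Q^n_\alpha=\mathbb ET_{j:n}$ with $j=\max(d,\lceil n\alpha\rceil)$. These functions belong to $\mathcal S$, lie between $S_0$ and $S_0+R$, and are nondecreasing in $\alpha$.

By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges pointwise in $z$ at every rational level. Let $Q_\alpha$ be the supremum of these limits over the rational levels below $\alpha$. This family lies in $\mathcal S$ and is nondecreasing and left-continuous. For each $z$, the subsequence $Q^n_\alpha(z)$ tends to $Q_\alpha(z)$ at every continuity point $\alpha$.

Theorem 1(iii) gives $\mathbb ET_{k:m}(z)=\mathbb EQ^n_{J/n}(z)$, with $J$ as in its proof. Now $J/n$ converges in law to the continuous variable $U_{k:m}$, and the functions $\alpha\mapsto Q^n_\alpha(z)$ are monotone and uniformly bounded. Passing to the limit gives (8), and the case $k=d$ is (3).

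Formula (3) fixes the integral of $\alpha^{d-1}Q_\alpha(z)$ against every polynomial. It therefore fixes $Q_\alpha(z)$ for almost every $\alpha$, and for every $\alpha$ by left-continuity.

The sample is almost surely dense in the compact support, so $\varphi_m\to\varphi$. By (3), this limit also equals $\lim_{\alpha\downarrow0}Q_\alpha$. The last assertion follows by taking expectations in (6). $\square$

We call $Q_\alpha$ the *quantile technology* of level $\alpha$. For $d=1$, uniqueness and (2) give $Q_\alpha(z)=F^{-1}(\alpha)-z$.

**Definition 2.** *For real $s>d-1$, let $K_s$ be the Beta distribution function with density $d\binom sd\alpha^{d-1}(1-\alpha)^{s-d}$. The extremile technology of order $s$ is*

$$\xi_s(z)=\int_0^1Q_\alpha(z)\,dK_s(\alpha).$$

For $d=1$ and $s=\log(1/2)/\log(1-\gamma)$, the number $\xi_s(z)+z$ is the extremile of level $\gamma\le1/2$ of Daouia and Gijbels (2011).

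**Proposition 1.** *Suppose $Z$ is bounded and $s>d-1$.*

*(i) We have $\xi_s\in\mathcal S$. It is continuous and nonincreasing in $s$, equals $\varphi_m$ at integers $m\ge d$, and tends to $\varphi$ as $s\to\infty$. If $s\ge1$, then $\varphi_{\lfloor s\rfloor+1}\le\xi_s\le\varphi_{\lfloor s\rfloor}$.*

*(ii) The map $s\mapsto\xi_s(z)$ extends analytically to $\mathrm{Re}\,s>d-1$. It is the only analytic function there that interpolates $(\varphi_m(z))_{m\ge d}$ and has polynomial growth on $\mathrm{Re}\,s\ge d$.*

*Proof.* The laws $K_s$ are continuous in total variation, decrease stochastically in $s$, and concentrate at 0 as $s\to\infty$. So (i) follows from Theorem 2. The defining integral is analytic for $\mathrm{Re}\,s>d-1$ and is $O(|s|^d)$ for $\mathrm{Re}\,s\ge d$. By Carlson's theorem, an analytic function of polynomial growth on this half-plane that vanishes at the integers is zero. $\square$

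Part (ii) says that the interpolation is canonical. The next result shows that its range cannot be enlarged. The finite-difference argument is of the kind used by FitzGerald and Horn (1977) for fractional entrywise powers of matrices.

**Proposition 2.** *Let $d\ge2$.*

*(i) If $d$ is replaced in (4) by a smaller positive integer, nestedness fails for some sample in $\mathbb R^d$.*

*(ii) Let $s_0\in(0,d-1)$ be a non-integer. There is a finitely supported $Z\le0$ for which $s\mapsto\xi_s(0)$ continues to an entire function that equals $\varphi_m(0)\le0$ at every $m\ge1$, but is strictly positive at $s_0$.*

*(iii) Let $s_0>0$ be any non-integer. There are a finitely supported $Z$ and a finite set of plans with the following property. The probability that the DEA technology of $m$ firms contains all these plans is an exponential sum in $m$, and this sum is negative at $m=s_0$.*

*Proof.* (i) Take the $n=d+1$ plans $0,-e_1,\dots,-e_d$, where the $e_l$ are the coordinate vectors. Then $V_A(0)=-1/d$ if $A$ contains the last $d$ plans, and $V_A(0)=0$ otherwise. With $d'<d$ in place of $d$, inclusion–exclusion shows that the solution of (4) is

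$$\binom{d'+k-1}{d'-1}T_{d'+k:n}(0)=\frac{(-1)^{k+1}}d\binom{d-d'}k.$$

Hence $T_{d'+1:n}(0)>0=T_{n:n}(0)$.

For the other two parts, put $k=\lfloor s_0\rfloor+2$. If $k$ atoms each have mass $\varepsilon<1/k$, the probability that all of them appear in $m$ draws is $\pi(m)$, where

$$\pi(s)=\sum_{l=0}^k(-1)^l\binom kl(1-l\varepsilon)^s=s(s-1)\cdots(s-k+1)\,\varepsilon^k+O(\varepsilon^{k+1}).$$

Exactly one factor is negative at $s_0$, so $\pi(s_0)<0$ for small $\varepsilon$.

(ii) Here $k\le d$. Split the coordinates into $k$ nonempty blocks. Take as atoms the negatives of their indicator vectors, and put the remaining mass at 0. Then $\varphi_m(0)=-\pi(m)/k$, and Proposition 1(ii) gives $\xi_s(0)=-\pi(s)/k$.

(iii) Take $k$ atoms on the curve $(t,1/t,0,\dots,0)$, $t>0$, and put the remaining mass on a point strictly above them. An atom belongs to the DEA technology exactly when it is sampled. So the probability in question is $\pi(m)$. $\square$

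In (ii), the interpolated frontier excludes a plan that every firm weakly dominates. By (iii), the law of the random DEA set cannot in general be interpolated in this way, however large the non-integer order is. The convexity of $\xi_s$ thus holds even when there is no such random technology to average.

## 3 Nonparametric estimation

We estimate $Q_{j/n}$ by $T_{j:n}$. With the convention $T_{j:n}=T_{d:n}$ for $j<d$, we estimate $\xi_s$ by the L-statistic

$$\hat\xi_s=\sum_{j=1}^n\Big\{K_s\Big(\frac jn\Big)-K_s\Big(\frac{j-1}n\Big)\Big\}T_{j:n}.$$

By Theorem 1, these estimators are convex free disposal technologies in every sample, and frontiers of different orders never cross. As $s\to\infty$, $\hat\xi_s$ decreases to the DEA estimator.

Uniformity in $z$ reduces to uniformity on a cube. Let $z^*\in[0,R]^d$ have coordinates $z^*_l=\min(z_l-\min_kz_k,\,R)$. For data in $[0,R]^d$,

$$V_A(z)=V_A(z^*)-\min_kz_k. \tag{9}$$

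To see this, translate so that $\min_kz_k=0$. The maximum over coordinates in (1) is then nonnegative, while coordinates with $z_l\ge R$ contribute nonpositive terms. Identity (9) passes to $T_{j:n}$, $Q_\alpha$, $\xi_s$ and $\hat\xi_s$. The difference of any two of these functions therefore depends only on $z^*$.

Interlacing first gives a bound on the effect of contamination within the cube.

**Proposition 3.** *If two samples of size $n$ in $[0,R]^d$ differ in at most $r$ observations, their order statistics satisfy*

$$T_{j-r:n}\le T'_{j:n}+\frac{R(d-1)r}{j-d+1},\qquad d+r\le j\le n.$$

*Proof.* Take $a=0$ in Theorem 1(iv). One replacement gives $H_{k:n}\le H'_{k+1:n}$, so $r$ replacements give $H_{j-r:n}\le H'_{j:n}$. It remains to use $0\le T_{j-r:n}-S_0\le R$ and

$$\binom{j-r-1}{d-1}\Big/\binom{j-1}{d-1}=\prod_{l=1}^{d-1}\Big(1-\frac r{j-l}\Big)\ge1-\frac{(d-1)r}{j-d+1}. \tag{10}$$

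$\square$

It also gives concentration, in the way that interlacing of eigenvalues does in Guntuboyina and Leeb (2009).

**Theorem 3.** *Suppose $Z\in[0,R]^d$. Let $r\ge d$ be an integer, and put*

$$\delta=e^{-r^2/(2n)},\qquad\eta_j=R\Big\{\frac{2(d-1)r}j+2\delta+\frac1n\Big\}.$$

*With probability at least $1-2(n+1)^{d+1}\delta$,*

$$Q_{(j-2r)/n}(z)-\eta_j\le T_{j:n}(z)\le Q_{(j+2r)/n}(z)+\eta_j$$

*simultaneously for all $z\in\mathbb R^d$ and all $j$ with $2r<j<n-2r$.*

*Proof.* Scale so that $R=1$, and fix $z$. Write $t_k=T_{k:n}(z)-S_0(z)\in[0,1]$ and $H_k=\binom{k-1}{d-1}t_k$. The sequence $H_k$ is nondecreasing.

By Theorem 1(iv), the count $G=\#\{k:H_k\le h\}$ changes by at most one when an observation is replaced. McDiarmid's (1989) inequality therefore bounds each tail of $G-\mathbb EG$ at distance $x$ by $e^{-2x^2/n}$. The events $\{H_k>h\}$ and $\{H_{k+r}\le h\}$ are $\{G\le k-d\}$ and $\{G\ge k+r-d+1\}$. One of them requires a deviation of at least $r/2$, so

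$$\min\{\mathbb P(H_k>h),\ \mathbb P(H_{k+r}\le h)\}\le\delta. \tag{11}$$

For $h=\mathbb EH_{j+r}/(1-\delta)$, nonnegativity forces $\mathbb P(H_{j+r}\le h)>\delta$. Hence $\mathbb P(H_j>h)\le\delta$ by (11).

For $0\le h<\mathbb EH_{j-r}-\delta\binom{j-r-1}{d-1}$, the bound $t_{j-r}\le1$ forces $\mathbb P(H_{j-r}>h)>\delta$. Hence $\mathbb P(H_j\le h)\le\delta$ by (11).

Combine these bounds with (10) and $j-d+1\ge j/2$. With probability at least $1-2\delta$,

$$\mathbb Et_{j-r}-\delta-\frac{2(d-1)r}j\le t_j\le\mathbb Et_{j+r}+\delta+\frac{2(d-1)r}j.$$

By Hoeffding's binomial inequality, each of the events $\{U_{j+r:n}>(j+2r)/n\}$ and $\{U_{j-r:n}<(j-2r)/n\}$ has probability at most $\delta$. So (8) gives

$$\mathbb Et_{j+r}\le Q_{(j+2r)/n}(z)-S_0(z)+\delta,\qquad\mathbb Et_{j-r}\ge Q_{(j-2r)/n}(z)-S_0(z)-\delta.$$

Take a union bound over $j$ and over the grid $\{0,1/n,\dots,1\}^d$. The Lipschitz property and (9) extend the result to every $z$, at an additional cost of $1/n$. $\square$

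Take $r=\lceil\{2(d+3)n\log(n+1)\}^{1/2}\rceil$. The Borel–Cantelli lemma then gives $T_{\lceil n\alpha\rceil:n}(z)\to Q_\alpha(z)$ almost surely at every continuity point $\alpha$. The error is $O(\sqrt{\log n/n})$ if $Q_\cdot(z)$ is Lipschitz near $\alpha$. Extremiles attain the parametric rate with no such condition.

**Theorem 4.** *Suppose $Z$ is bounded and $s>d-1/2$. Then $\sqrt n(\hat\xi_s-\xi_s)$ converges in distribution, in the space of bounded functions on $\mathbb R^d$, to a centred Gaussian process with covariance $\mathbb E[I_s(z)I_s(z')]$. Here*

$$I_s(z)=\sum_{N\ge d}Nb_N\big\{\mathbb E[T_{N:N}(z)\mid Z_1]-\mathbb ET_{N:N}(z)\big\},\qquad b_N=(-1)^{N-d}\,\frac dN\binom sd\binom{s-d}{N-d},$$

*and the series converges in $L^2$.*

*Proof.* By (9), we may work in the space of continuous functions on $[0,R]^d$, with the supremum norm.

The binomial series gives $K_s(\alpha)=\sum_{N\ge d}b_N\alpha^N$, with $b_N=O(N^{d-s-2})$. The assumption on $s$ ensures that

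$$\sum_N|b_N|\sqrt N<\infty. \tag{12}$$

Put

$$\mu_N=\int_0^1Q_\alpha\,d(\alpha^N),\qquad L_N=\sum_{j=1}^n\Big\{\Big(\frac jn\Big)^N-\Big(\frac{j-1}n\Big)^N\Big\}T_{j:n}.$$

Then $\hat\xi_s-\xi_s=\sum_Nb_N(L_N-\mu_N)$, and $\mu_N=\mathbb ET_{N:N}$ by (8).

For $N\le n$, let $M_N$ be the U-statistic with kernel $T_{N:N}$. By Theorem 1(iii), $M_N$ is the average of $T_{J:n}$ when $J$ is the largest of $N$ indices drawn from $[n]$ without replacement. The statistic $L_N$ is the same average with replacement.

To couple the two, draw with replacement and let $N'$ be the number of distinct indices obtained. Complete them at random to an $N$-subset. Given $N'$, the maximum changes with probability $(N-N')/N$. Since $\mathbb E(N-N')\le N^2/(2n)$,

$$\|L_N-M_N\|\le\frac{RN}{2n}. \tag{13}$$

A U-statistic of order $N$ whose kernel takes values in an interval of length $\ell$ deviates from its mean by more than $x$ with probability at most $2\exp(-2\lfloor n/N\rfloor x^2/\ell^2)$ (Hoeffding, 1963). The kernel $T_{N:N}(z)$ has range at most $R$, and $|T_{N:N}(z)-T_{N:N}(z')|\le\|z-z'\|_\infty$. So the processes $\sqrt{n/N}(M_N-\mu_N)$ have uniformly sub-Gaussian values, and sub-Gaussian increments for a fixed multiple of the maximum norm.

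Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) shows that these processes are tight and have uniformly bounded expected suprema. Using (13) for $N\le n$, and $\|L_N-\mu_N\|\le R$ for $N>n$, we obtain

$$\mathbb E\|\sqrt n(L_N-\mu_N)\|\le C\sqrt N\qquad\text{for all } n,N\ge d, \tag{14}$$

where $C$ depends only on $d$ and $R$.

For fixed $N_0$, the process $\sqrt n\sum_{N\le N_0}b_N(L_N-\mu_N)$ is tight. By (13) and the central limit theorem for U-statistics (Hoeffding, 1948), its limit is the Gaussian process associated with the partial sum of $I_s$.

By (12) and (14), the remaining terms have expected norm tending to zero as $N_0\to\infty$, uniformly in $n$. Finally,

$$N\,\mathrm{Var}\,\mathbb E[T_{N:N}(z)\mid Z_1]\le\mathrm{Var}\,T_{N:N}(z)\le R^2,$$

so the $N$th term of $I_s(z)$ has $L^2$ norm at most $R|b_N|\sqrt N$. The series converges by (12). The full process is therefore tight and has the stated finite-dimensional limits. $\square$

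In the input-oriented version, these results apply for each fixed $y$ with $\mathbb P(Y\ge y)>0$. One uses the firms with $Y_i\ge y$, conditionally on their number.

## 4 Illustration

The first order statistic after DEA has a simple form. Some optimal benchmark in (1) uses at most $d$ firms, so at least $n-d$ leave-one-out scores equal the DEA score. By (7) with $j=d$, the value $T_{d+1:n}(z)$ is the mean of the $d$ largest leave-one-out scores.

For example, take the plans $(0,4)$, $(4,0)$ and $(1,1)$, and let $z=0$. The DEA score is 1 and the leave-one-out scores are 1, 1 and 2. Hence $T_{2:3}(0)=1$ and $T_{3:3}(0)=3/2$.

For a population example, let $Z=(U,-U)$ with $U$ uniform on $[-1,1]$. Up to a translation, these are one-input, one-output firms lying on a linear frontier. At $z=(x,-x)$ with $|x|\le1$, the DEA score is the distance from $x$ to the interval spanned by the sample. Integrating its survival function gives $\varphi_m$, and substitution in (3) verifies that

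$$Q_\alpha(z)=\frac{(2\alpha-1-x)_+^2+(2\alpha-1+x)_+^2}{4\alpha},\qquad\xi_s(z)=\frac2{s+1}\Big\{\Big(\frac{1-x}2\Big)^{s+1}+\Big(\frac{1+x}2\Big)^{s+1}\Big\}.$$

Both are convex in $x$, and they are monotone in $\alpha$ and $s$ respectively. At $z=0$, the expected DEA score is $2^{1-m}/(m+1)$. Taking extremiles price by price gives instead $\max_w\mathbb E\min_{i\le m}w\cdot Z_i=0$ for every $m$. The two constructions therefore differ already in this example.

## 5 Conclusions

In dimension $d$, the DEA estimator plays the role of a $d$th order statistic. The higher order statistics are nested convex technologies, and their population limits are the quantiles of which the convex order-$m$ frontiers, $m\ge d$, are averages. This extends extremile frontiers to several inputs and outputs under convexity, for all real orders $s>d-1$. Below this threshold, the analytic interpolation need not lie between the neighbouring integer orders.

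We have treated variable returns to scale and directional distances in a strictly positive direction. The population results assume bounded support, and the resistance in Proposition 3 concerns contamination within a bounded range. We have not obtained a limit law for the sample quantile technologies, or for extremiles of order $d-1<s\le d-1/2$. We also do not know whether the family $(Q_\alpha)$ determines the distribution of $Z$ when $d\ge2$, as it does when $d=1$.
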